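\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{defn}{Definition}
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathbb{G}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Optimal Channel Assignment under Correlated Fading:\\
A Necessary and Sufficient Condition for Learning in Noisy Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Binary Log-linear Learning Algorithm (BLLA) at temperature $\tau$ is known to select the potential maximizers of a noisy potential game if each utility is estimated from order $\tau^{-3}$ independent, light-tailed samples. Samples of a fading channel are not independent. In this paper, we allow any stationary noise with a finite mean, and give a necessary and sufficient condition on the number of samples $N$ for BLLA to select only maximizers in every game driven by that noise. We then make the condition explicit. For Gaussian fading whose correlations decay faster than logarithmically, it says that every Doppler band of width $2\pi/N$ carries power $o(\tau)$. The threshold is thus $\tau N\to\infty$ for independent samples and $\tau^2N\to\infty$ for Clarke's model of Rayleigh fading. If the channel is only known to be ergodic, no deterministic $N(\tau)$ is sufficient, however large. A random $N(\tau)$ can be sufficient for all ergodic channels at once, and we characterize the distributions for which it is. We also give necessary and sufficient conditions for decreasing temperature.
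\end{abstract}

\section{Introduction}
In an underlay Device-to-Device (D2D) network, direct links share the channels of the cellular users, and the sum data rate depends on which links are placed together. The Base Station (BS) has to solve this Channel Assignment Problem (CAP) from measured throughputs, which fluctuate with the fading. Ali, Coucheney, and Coupechoux~\cite{acc17} modeled CAP as a noisy potential game. They studied the Binary Log-linear Learning Algorithm (BLLA), in which each decision compares two averages of $N$ samples at a temperature $\tau$. Their main theorem identifies the stochastically stable states with the maximizers of the potential. It requires independent samples, noise that is bounded or has a finite moment generating function, and $N$ above an explicit bound of order $\tau^{-3}$.

Independence is a strong assumption for this application. In Clarke's model of Rayleigh fading~\cite{clarke}, the covariances are not even square summable. Moreover, one fade can affect many successive decisions. The sequence of channel assignments is then not a Markov chain, and the resistance calculation of~\cite{acc17} is not available. We determine how many samples BLLA needs in this situation.

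\subsection{Contributions}
\begin{itemize}
\item \emph{Exact condition:} For every stationary channel, we give a necessary and sufficient condition on $N(\tau)$ for all stochastically stable states to be optimal, in all games driven by a given class of noise (Theorem~\ref{thm:main}). We assume no independence, no mixing, and no moment beyond the first. The update rule is unchanged.

\item \emph{Sharp thresholds for fading:} For Gaussian channels, which include Rayleigh, Rician, and log-normal fading, we reduce the condition to one on the Doppler spectrum (Theorem~\ref{thm:gauss}). The main theorem of~\cite{acc17} is a special case. The exponent $3$ needed for optimality drops to $1$ for independent samples and to $2$ for Clarke's model. Neither exponent can be lowered.

\item \emph{Unknown correlation:} Every deterministic $N(\tau)$ fails on some two-valued ergodic channel. In contrast, drawing $N$ at random once, before play starts, can succeed on all ergodic channels. We find exactly which distributions do so (Theorem~\ref{thm:erg}).

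\item \emph{Decreasing temperature:} We give the corresponding exact condition for logarithmic cooling. A nondecreasing sample schedule succeeds on all ergodic channels if and only if it doubles within a bounded number of slots (Theorem~\ref{thm:dec}).
\end{itemize}

\subsection{Related literature survey and comparison}
Without noise, BLLA selects the potential maximizers~\cite{ms12}. Leslie and Marden~\cite{lm11} obtained equilibrium selection from noisy rewards by repeated sampling at a fixed temperature. The work closest to ours is~\cite{acc17}, whose model and algorithm we use, together with its journal version~\cite{acc20}, which treats alpha-fair objectives. Both give a sufficient number of samples. Our conditions are also necessary, and they cover dependent samples.

In~\cite{mok24}, finite-time bounds are proved for log-linear learning, including for noise whose amplitude is at most $\tau/2$. Robustness of stochastic stability is studied in~\cite{ls13}. In~\cite{collins}, utilities may depend on the history of play, provided that actions are binary and the perturbation always favors the optimal state. In contrast, our noise is unbounded and takes both signs.

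For simulated annealing with noisy costs, convergence is proved in~\cite{gm89} for Gaussian errors that decrease fast enough, and in~\cite{gp96,bg19} for polynomially growing batches of independent samples. In~\cite{shah}, growing batches are avoided under sub-Gaussian noise by storing an empirical mean for every state. BLLA stores no such table. We know of no earlier necessary and sufficient sample condition for either algorithm under general stationary noise.

Several ideas in our proofs are borrowed. Chains whose time-varying transition probabilities are known only up to constant factors were analyzed by Tsitsiklis~\cite{tsi89}. Our factors grow exponentially in $1/\tau$, and we handle them by combining the entrywise perturbation bound of O'Cinneide~\cite{oc93} with standard dynamic programming. The notion of depth is Hajek's~\cite{hajek}. Maxima of averages over exponentially many windows go back to Erd\H{o}s and R\'enyi~\cite{er70}. The Gaussian case uses a decoupling inequality~\cite{kls81,cdp15}, Gallagher's proof of the large sieve~\cite{gal67}, and Berman's condition~\cite{berman}. The idea of choosing a time scale at random and telescoping over scales comes from selective prediction~\cite{drucker,qv19}. Our negative results for ergodic channels are in the spirit of the absence of rates in the ergodic theorem~\cite{krengel} and of the theory of moving averages~\cite{bjr90}.

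Section~\ref{sec:model} describes the network and Section~\ref{sec:game} the game. Section~\ref{sec:learning} states the results, and Section~\ref{sec:examples} applies them to standard fading models. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{D2D Cellular Network Model}\label{sec:model}
A finite set $\mathcal{D}$ of users (UEs) shares a finite set of orthogonal channels. UE $i$ transmits on one channel $a_i$ from its admissible set $X_i$. An assignment is a vector $a=(a_i,a_{-i})\in X=\prod_iX_i$.

\subsection{Channel Model}
Let $\omega_n$ be the channel state at the sampling instant $n=1,2,\dots$. It takes values in a measurable space and determines all gains and measurement errors. Our standing assumption is that $(\omega_n)$ is strictly stationary, is not affected by the actions, and is independent of the random choices of the BS. We call this process the \emph{channel}.

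The measured rate of UE $i$ is an integrable function $\hat\nu_i(a,\omega_n)$. The usual example is, per unit bandwidth,
\begin{equation}\label{eq:rate}
\hat\nu_i(a,\omega)=\log_2\Big(1+\frac{P_ig_i(\omega)}{P_0+\sum_{j\ne i:\,a_j=a_i}P_jg_{j,i}(\omega)}\Big),
\end{equation}
with transmit powers $P_i$, noise power $P_0$, and power gains $g_i,g_{j,i}$ on channel $a_i$.

We call the channel \emph{Gaussian} if $(\omega_n)$ is a centered stationary Gaussian process in $\mathbb{R}^d$ and $\omega_1$ has identity covariance. The last requirement is only a choice of coordinates. The gains may be any measurable functions of $\omega_n$. Coordinate $j$ has covariance function $r_j(n)=\int e^{\ii n\theta}F_j(d\theta)$, where the Doppler spectrum $F_j$ is a symmetric probability measure on the circle. Define
\begin{equation}\label{eq:Q}
Q(N)=\max\big\{F_j(I):\ 1\le j\le d,\ I\text{ a closed arc of length }2\pi/N\big\}.
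\end{equation}

\subsection{Problem Formulation}
The objective is the expected sum rate $\phi(a)=\sum_{i\in\mathcal D}\E\,\hat\nu_i(a,\omega_1)$. CAP asks for an element of
\[
X^*=\argmax_{a\in X}\phi(a),
\]
using only rates measured along one realization of the channel.

\section{Noisy Potential Game Framework}\label{sec:game}
The following notion is from~\cite{acc17}. We make the dependence on the channel state explicit.

\begin{defn}[Noisy potential game]
A finite game with players $\mathcal D$, action sets $X_i$, and utility samples
\[
\hat U_i(a,\omega_n)=U_i(a)+z_{i,a}(\omega_n),\qquad \E|z_{i,a}(\omega_1)|<\infty,\quad \E z_{i,a}(\omega_1)=0,
\]
is a noisy potential game with potential $\phi$ if $U_i(a)-U_i(b)=\phi(a)-\phi(b)$ whenever $a_{-i}=b_{-i}$. We call the $z_{i,a}$ its noise functions.
\end{defn}

In CAP, let $\hat U_i$ be the measured sum rate minus the sum rate with UE $i$ silent. The second term does not depend on $a_i$, so the expected sum rate is a potential. From now on, $\phi$ is the potential of an arbitrary noisy potential game and $X^*$ is its set of maximizers.

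\begin{defn}[Depth~\cite{hajek}]
The depth $\dep(\phi)$ is the least $h\ge0$ such that every $a\in X$ is joined to $X^*$ by a path of unilateral moves along which $\phi\ge\phi(a)-h$.
\end{defn}

\begin{defn}[Classes of games]
A noise class $\Z$ is a nonempty set of centered integrable functions of the channel state that is closed under multiplication by real numbers. For $D\in(0,\infty]$, $\G(\Z,D)$ is the set of noisy potential games with noise functions in $\Z$ and $\dep(\phi)<D$.
\end{defn}

The choice $D=\infty$ allows every potential. The choice $D=1$ covers all potentials normalized to $[0,1]$, as they are in~\cite{acc17}. We use three noise classes $\Z_b\subset\Z_{\exp}\subset\Z_1$. They consist of the centered functions that are bounded, that have a finite moment generating function near $0$, and that are integrable, respectively. The rates~\eqref{eq:rate} give noise in $\Z_{\exp}$ whenever the gains have finite means.

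\section{Learning in Presence of Correlated Noise}\label{sec:learning}
Algorithm~\ref{alg} recalls BLLA~\cite{acc17}. Time is cut into consecutive slots, and each slot consists of two phases of $N$ consecutive sampling instants.

\begin{algorithm}[h]
\caption{BLLA~\cite{acc17}}\label{alg}
\begin{algorithmic}[1]
\State Fix any $a(0)\in X$.
\For{$t=1,2,\dots$}
\State The BS draws $i\in\mathcal D$ and then $\hat a_i\in X_i$ uniformly. Let $a=a(t-1)$ and $b=(\hat a_i,a_{-i})$.
\State Phase I: $a$ is played, and $\hat U_i^N(a)$ is the mean of the $N$ utility samples.
\State Phase II: $b$ is played, and $\hat U_i^N(b)$ is the mean of the next $N$ samples.
\State Set $a(t)=b$ with probability $\big(1+e^{(\hat U_i^N(a)-\hat U_i^N(b))/\tau}\big)^{-1}$, and $a(t)=a$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of BLLA with Fixed Temperature}
We allow the number of samples $N=N(\tau)$ to be random. It is then drawn once, before the first slot, independently of everything else, and all probabilities include this draw. Although $a(t)$ is not a Markov chain, the limit
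\[
\mu_\tau(x)=\lim_{t\to\infty}\Pr(a(t)=x)
\]
exists and does not depend on $a(0)$ (Lemma~\ref{lem:limit}). For independent samples and deterministic $N$, it is the usual stationary distribution. A state $x$ is \emph{stochastically stable} if $\limsup_{\tau\to0}\mu_\tau(x)>0$.

\begin{defn}[Sufficient number of samples]
$N(\tau)$ is sufficient for a class of games if, in every game of the class, all stochastically stable states maximize the potential. Equivalently, $\mu_\tau(X^*)\to1$ as $\tau\to0$.
\end{defn}

For a function $z$, define its \emph{phase means} and their maximum by
\[
\bar z_k=\frac1N\sum_{n=(k-1)N+1}^{kN}z(\omega_n),\qquad W_z(N,M)=\max_{1\le k\le M}|\bar z_k|.
\]
Our main result says that BLLA is optimal exactly when the law of large numbers holds simultaneously in exponentially many phases.

\begin{theorem}\label{thm:main}
Consider any stationary channel, any noise class $\Z$, and any $D\in(0,\infty]$.
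\begin{enumerate}
\item $N(\tau)$ is sufficient for $\G(\Z,D)$ if and only if, for all $z\in\Z$ and all $0<H<D$,
\begin{equation}\label{eq:cond}
W_z\big(N(\tau),e^{H/\tau}\big)\to0\quad\text{in probability as }\tau\to0.
\end{equation}
When this condition fails, BLLA already fails in a game with two players and two actions.
\item Suppose that for all $z\in\Z$ and $H>0$ there is a constant $C$ with $\Pr\big(W_z(N(\tau),e^{H/\tau})>C\tau\big)\to0$. Then the set of stochastically stable states equals $X^*$ in every game of $\G(\Z,\infty)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Part 2 adds information only when several states share the maximal potential. It ensures that each of them keeps a positive probability. We next solve~\eqref{eq:cond} for Gaussian channels.

\begin{theorem}\label{thm:gauss}
Consider a Gaussian channel and a deterministic $N(\tau)$.
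\begin{enumerate}
\item If
\begin{equation}\label{eq:gauss}
Q(N(\tau))/\tau\to0\quad\text{as }\tau\to0,
\end{equation}
then $N(\tau)$ is sufficient for $\G(\Z_{\exp},\infty)$. If $Q(N(\tau))=O(\tau^3)$, the set of stochastically stable states equals $X^*$ in all these games.
\item Assume that $r_j(n)\log n\to0$ as $n\to\infty$ for every $j$. If~\eqref{eq:gauss} fails, then $N(\tau)$ is not sufficient for $\G(\Z_b,D)$ for any $D>0$. If $\limsup_{\tau\to0}Q(N(\tau))/\tau=\infty$, BLLA fails in a game whose utility samples all lie in $[0,1]$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

\begin{remark}
Independent, identically distributed noise of any law is a measurable function of an independent Gaussian sequence, for which $Q(N)=1/N$. For nondegenerate noise, both sample bounds of~\cite{acc17} are of order $\tau^{-3}$. Part 1 therefore contains the fixed-temperature theorem of~\cite{acc17}, including the case of several maximizers. It also shows that $\tau N\to\infty$ is enough for optimality, without knowledge of the range or the law of the noise.
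\end{remark}

The BS may not know the correlation structure at all. The next theorem describes the sample sizes that work on every ergodic channel.

\begin{theorem}\label{thm:erg}
Let $D\in(0,\infty]$ and $J(\tau)=\lfloor\log_2N(\tau)\rfloor$. The following are equivalent.
\begin{enumerate}
\item $N(\tau)$ is sufficient for $\G(\Z_1,D)$ on every stationary ergodic channel.
\item $N(\tau)$ is sufficient for $\G(\Z_b,D)$ on every $\{0,1\}$-valued stationary ergodic channel.
\item For all $0<H<D$, as $\tau\to0$,
\begin{equation}\label{eq:spread}
\sup\big\{\Pr(J(\tau)\in S):\ S\subset\{0,1,2,\dots\},\ |S|\le e^{H/\tau}\big\}\to0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:erg}.
\end{IEEEproof}

No deterministic $N(\tau)$ satisfies~\eqref{eq:spread}. For normalized potentials, it is satisfied by $N=2^J$ with $J$ uniform on $\{1,\dots,\lceil e^{1/\tau}\rceil\}$. This choice is doubly exponential in $1/\tau$ and is not meant for practice. The cost is unavoidable, since~\eqref{eq:spread} forces $\log_2N\ge\lfloor e^{H/\tau}\rfloor$ with probability tending to $1$ for every $H<D$.

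\subsection{Convergence of BLLA with Decreasing Temperature}
Let slot $t$ now use the temperature $\tau(t)$ and a deterministic number $N(t)$ of samples per phase. Let $e_z(t)$ be the larger of the absolute values of the two phase means of $z$ in slot $t$. We say that BLLA \emph{converges} on a class of games if $\Pr(a(t)\in X^*)\to1$ in each of them, from every initial state. This is the mode of convergence in~\cite{hajek} and in the ergodicity argument of~\cite{acc17}.

\begin{theorem}\label{thm:dec}
Let $0<D<\infty$ and $\tau(t)=D/\log(1+t)$.
\begin{enumerate}
\item BLLA converges on $\G(\Z,D)$ if and only if, for all $z\in\Z$ and all $0<\alpha<1$,
\begin{equation}\label{eq:conddec}
\max_{t-t^\alpha<s\le t}e_z(s)\to0\quad\text{in probability as }t\to\infty.
\end{equation}
\item On a Gaussian channel, BLLA converges on $\G(\Z_{\exp},D)$ if $Q(N(t))\log t\to0$.
\item Let $N(t)$ be nondecreasing. BLLA converges on $\G(\Z_1,D)$ for every stationary ergodic channel if and only if there is an integer $k\ge1$ with $N(t+k)\ge2N(t)$ for all $t$.
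\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:dec}.
\end{IEEEproof}

The case $D=1$ is the schedule of~\cite{acc17}, where order $\log^3t$ independent samples are used.

\section{Examples}\label{sec:examples}
Table~\ref{tab} evaluates the conditions for standard Gaussian models. Independent samples and first-order autoregressions have bounded spectral densities. Clarke's model with normalized Doppler frequency $\theta_m\in(0,\pi)$ has covariance $J_0(\theta_mn)=O(n^{-1/2})$ and spectral density $1/\big(\pi\sqrt{\theta_m^2-\theta^2}\big)$ on $(-\theta_m,\theta_m)$. Its heaviest arcs are at $\pm\theta_m$. Fractional Gaussian noise with Hurst index $h\in(1/2,1)$ has covariance $O(n^{2h-2})$. Its spectral density is of order $|\theta|^{1-2h}$ near $0$ and is bounded elsewhere. Both parts of Theorem~\ref{thm:gauss} apply to all these models.

\begin{table}[h]
\caption{Number of samples for standard fading models.}\label{tab}
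\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
\bf Model & \bf Order of $Q(N)$ & \bf Fixed $\tau$ (necessary and sufficient) & \bf Decreasing $\tau$ (sufficient)\\ \hline
Independent, autoregressive & $N^{-1}$ & $\tau N\to\infty$ & $N(t)/\log t\to\infty$\\ \hline
Clarke & $N^{-1/2}$ & $\tau^2N\to\infty$ & $N(t)/\log^2t\to\infty$\\ \hline
Hurst index $h$ & $N^{2h-2}$ & $\tau N^{2-2h}\to\infty$ & $N(t)^{2-2h}/\log t\to\infty$\\ \hline
\end{tabular}
\end{table}

A sample size of order $\tau^{-3}$ is thus more than Clarke's model needs, and it is not sufficient when $h\ge5/6$. By the last statement of Theorem~\ref{thm:gauss}, the exponents in the third column cannot be lowered even if all samples are known to lie in $[0,1]$.

\section{Conclusions}\label{sec:concl}
We have replaced a sufficient sample bound for independent noise by a necessary and sufficient condition for stationary noise. We have solved it for Gaussian fading and for the class of all ergodic channels. The positive results apply to every CAP game with noise in the stated class. The negative results concern BLLA and classes of noisy potential games. A particular network, or an algorithm that remembers past estimates, may need fewer samples.

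\appendix

\subsection{Proof of Convergence of BLLA with Fixed $\tau$}\label{app:main}
We condition on the whole channel and on $N$. Then $a(t)$ is a time-inhomogeneous Markov chain, whose transition matrix in slot $t$ we denote by $K_t$. We show that a long run of accurate slots brings this chain to $X^*$ from any state, and that a single inaccurate slot can trap it elsewhere.

Let $f(x)=1/(1+e^x)$. For $b\ne a$, let $q(a,b)=1/(|\mathcal D||X_i|)$ if $a$ and $b$ differ only in coordinate $i$, and $q(a,b)=0$ otherwise. Let $q_0=\min_i1/(|\mathcal D||X_i|)$. Without noise, the transition matrix is
\[
P_\tau(a,b)=q(a,b)f\big((\phi(a)-\phi(b))/\tau\big),\qquad b\neq a.
\]
It is reversible with respect to the distribution $\pi(a)\propto e^{\phi(a)/\tau}$. The matrix $K_t$ has the same form, with $\phi(a)-\phi(b)$ replaced by its estimate in slot $t$. The diagonal entries of both matrices are at least $q_0$, since the trial action may equal the current one.

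For a stochastic matrix $P$ and $\kappa\ge1$, let $\mathcal P_\kappa(P)$ be the set of stochastic matrices $K$ with
\[
\kappa^{-1}P(a,b)\le K(a,b)\le\kappa P(a,b)\quad\text{for all }a\ne b.
\]
Call a slot \emph{$\delta$-accurate} if both phase means of every noise function of the game lie in $[-\delta,\delta]$. Since $|(\log f)'|\le1$,
\begin{equation}\label{eq:acc}
K_t\in\mathcal P_\kappa(P_\tau)\ \text{ with }\kappa=e^{2\delta/\tau}\quad\text{whenever slot $t$ is $\delta$-accurate.}
\end{equation}
By stationarity and a union bound over the noise functions, for every $s\ge0$,
\begin{equation}\label{eq:union}
\Pr\big(\text{one of the slots $s+1,\dots,s+M$ is not $\delta$-accurate}\big)\le\sum_{i,a}\Pr\big(W_{z_{i,a}}(N,2M)>\delta\big).
\end{equation}

\begin{lemma}\label{lem:limit}
The limit $\mu_\tau$ exists and does not depend on $a(0)$.
\end{lemma}
\begin{IEEEproof}
By dominated convergence, we may fix $N$. Then $(K_t)$ is stationary. Let $\beta(K)$ be the largest total variation distance between two rows of $K$. This coefficient is submultiplicative. A product of $|\mathcal D|$ consecutive matrices $K_t$ has positive entries, so its coefficient is less than $1$. The coefficients of successive disjoint products of this length form a stationary sequence in $[0,1)$. By Poincar\'e recurrence, almost surely there is a rational number less than $1$ that bounds infinitely many of them. Hence $\E\beta(K_1\cdots K_t)\to0$. The product $K_{s+1}\cdots K_{s+t}$ has the law of $K_1\cdots K_t$. Therefore, for any initial states $a,a'$ and any $s\ge0$,
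\[
\big|\Pr\nolimits_a(a(s+t)=x)-\Pr\nolimits_{a'}(a(t)=x)\big|\le\E\beta(K_1\cdots K_t),
\]
which proves both claims.
\end{IEEEproof}

\begin{lemma}\label{lem:comp}
Let $P$ be a stochastic matrix on $X$, let $K_1,K_2,\ldots\in\mathcal P_\kappa(P)$, and let $0<\epsilon<1$. Put
\[
R_P=\epsilon\sum_{t\ge0}(1-\epsilon)^tP^t,\qquad R=\epsilon\sum_{t\ge0}(1-\epsilon)^tK_1\cdots K_t.
\]
Then $\kappa^{-2|X|}R_P\le R\le\kappa^{2|X|}R_P$ entrywise.
\end{lemma}
\begin{IEEEproof}
Suppose first that all $K_t$ equal one matrix $K$; this case is essentially~\cite{oc93}. Row $a$ of $R_K$ is the stationary distribution of the chain that jumps to $a$ with probability $\epsilon$ and follows $K$ otherwise. This chain has a single recurrent class. By the Markov chain tree theorem~\cite{at89}, $R_K(a,x)=u_x/\sum_yu_y$, where $u_x$ is the sum, over spanning trees directed towards $x$, of the product of the transition probabilities along the edges. Each product has $|X|-1$ off-diagonal factors, and each factor changes by a ratio in $[\kappa^{-1},\kappa]$ when $K$ is replaced by $P$. The bounds follow.

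In general, fix $x$ and consider the map $V\mapsto\epsilon\ind_x+(1-\epsilon)\max_{K\in\mathcal P_\kappa(P)}KV$ on $\mathbb R^X$, where the maximum is taken in each coordinate. It is a contraction in the supremum norm. Let $V$ be its fixed point. Since $\mathcal P_\kappa(P)$ is a product of compact sets of rows, one matrix $K$ attains all the maxima, and $V=R_K\ind_x$. Also $V\ge\epsilon\ind_x+(1-\epsilon)K_tV$ for every $t$. Iterating this inequality gives $R\ind_x\le V=R_K\ind_x\le\kappa^{2|X|}R_P\ind_x$. Using the minimum instead of the maximum gives the lower bound.
\end{IEEEproof}

If $X^*=X$, the claims $\mu_\tau(X^*)\to1$ and $\Pr(a(t)\in X^*)\to1$ are trivial. Otherwise, let $\gamma=\max_X\phi-\max_{X\setminus X^*}\phi>0$.

\begin{lemma}\label{lem:reach}
Let $X^*\ne X$ and $K_1,\dots,K_M\in\mathcal P_\kappa(P_\tau)$, and put $C_0=2|X|^2/q_0$. From any initial state, the chain with these matrices is outside $X^*$ after $M$ steps with probability at most
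\begin{equation}\label{eq:reach}
C_0\,\kappa^{2|X|+1}\Big(\frac{e^{\dep(\phi)/\tau}}{M}+e^{-\gamma/\tau}(1+\log M)\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $P=P_\tau$. Let $h(a)$ be the expected time for $P$ to hit $X^*$ from $a$, so that $h=0$ on $X^*$. We first bound $h$. Give the edge $\{u,v\}$ the conductance $\pi(u)P(u,v)$. For a unilateral move, this is at least $\frac{q_0}2\min\{\pi(u),\pi(v)\}$. The expected number of visits to $b\notin X^*$ before hitting $X^*$ is largest when the chain starts at $b$. It then equals $\pi(b)$ times the effective electrical resistance between $b$ and $X^*$~\cite[Ch.~9]{lp17}. By the definition of depth, $b$ is joined to $X^*$ by a path of at most $|X|$ edges, each of conductance at least $\frac{q_0}2\pi(b)e^{-\dep(\phi)/\tau}$. The effective resistance is at most the resistance of this path. Summing over $b$,
\begin{equation}\label{eq:h1}
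\max_ah(a)\le C_0e^{\dep(\phi)/\tau}.
\end{equation}
Next, $h=1+Ph$ outside $X^*$ and $\pi h=\pi Ph$. Together these give $\sum_{x\in X^*}\pi(x)(Ph)(x)=\pi(X\setminus X^*)$. Hence
\begin{equation}\label{eq:h2}
(Ph)(x)\le\pi(X\setminus X^*)/\pi(x)\le|X|e^{-\gamma/\tau},\qquad x\in X^*.
\end{equation}

Now extend the sequence by $K_t=P$ for $t>M$. Start the inhomogeneous chain from a state $b$ at any time, and let $T$ be the number of steps it takes to hit $X^*$. Make $X^*$ absorbing in $P$ and in all $K_t$, which preserves the hypothesis of Lemma~\ref{lem:comp}. Sum the upper bound of that lemma over the columns outside $X^*$, divide by $\epsilon$, and let $\epsilon\to0$. This gives $\E T\le\kappa^{2|X|}h(b)$. Therefore $\Pr(T>u)\le\kappa^{2|X|}h(b)/(u+1)$ for every integer $u\ge0$.

If the chain is outside $X^*$ at time $M$, then either it has never visited $X^*$, or its last visit was at time $s-1$ for some $1\le s\le M$. The probability of being outside $X^*$ is thus at most
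\[
\frac{\kappa^{2|X|}\max_a h(a)}{M+1}+\sum_{s=1}^M\ \max_{x\in X^*}\sum_{b\notin X^*}\kappa P(x,b)\,\frac{\kappa^{2|X|}h(b)}{M-s+1}.
\]
Inserting~\eqref{eq:h1} and~\eqref{eq:h2} gives~\eqref{eq:reach}.
\end{IEEEproof}

The next lemma supplies the counterexamples. It allows the temperature and the number of samples to depend on the slot.

\begin{lemma}\label{lem:trap}
Let $z$ be centered and integrable, let $\delta>0$, and let $0<B<B'$. There are four games with two players and two actions, expected utilities in $[0,B']$, depth $B$, and noise functions in $\{0,\pm(B'/\delta)z\}$, with the following property. Suppose that the temperature is at most $\tau$ in slots $s+1,\dots,s+M+1$. Let $\mathcal E$ be the event that some phase mean of $z$ in slots $s+1,\dots,s+M$ exceeds $\delta$ in absolute value. Then the sum over the four games of $\Pr(a(s+M+1)\notin X^*)$ is at least
\[
\tfrac1{32}\big(1-Me^{-B/\tau}\big)\Pr(\mathcal E).
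\]
\end{lemma}
\begin{IEEEproof}
In all four games, $X=\{1,2\}^2$ and $U_1=U_2=\phi$, where
\[
\phi(1,1)=B',\qquad\phi(2,2)=B,\qquad\phi(1,2)=\phi(2,1)=0.
\]
For each sign $\varsigma=\pm1$, game $(\mathrm I,\varsigma)$ has $z_{1,(1,1)}=z_{2,(1,1)}=-\varsigma(B'/\delta)z$, and game $(\mathrm{II},\varsigma)$ has $z_{1,(2,1)}=z_{2,(1,2)}=\varsigma(B'/\delta)z$. All other noise functions are zero.

Moves into and out of $(2,2)$ involve no noise. So in every slot, the chain moves from $(1,2)$ or $(2,1)$ to $(2,2)$ with probability at least $1/8$. In the slots considered, it leaves $(2,2)$ with probability at most $\min\{1/2,e^{-B/\tau}\}$.

Call a slot bad for game $(\mathrm I,\varsigma)$ if the Phase I mean of $\varsigma z$ exceeds $\delta$, and bad for game $(\mathrm{II},\varsigma)$ if its Phase II mean does. In a bad slot, either move away from $(1,1)$ is estimated to be an improvement, so the chain leaves $(1,1)$ with probability at least $1/4$. Condition on a channel in $\mathcal E$. One of the games has a bad slot $t\in\{s+1,\dots,s+M\}$. In that game, whatever $a(t-1)$ is, we have $a(t+1)=(2,2)$ with probability at least $1/32$. The chain then stays there until time $s+M+1$ with probability at least $1-Me^{-B/\tau}$. Taking expectations completes the proof.
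\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 1]
Assume~\eqref{eq:cond}, and take a game in $\G(\Z,D)$ with $X^*\ne X$. Choose $H$ with $\dep(\phi)<H<D$, and $\delta>0$ with
\[
(4|X|+2)\delta<\min\{\gamma,\ H-\dep(\phi)\}.
\]
Let $M=\lfloor e^{H/\tau}/2\rfloor$ and $\kappa=e^{2\delta/\tau}$. When slots $s+1,\dots,s+M$ are $\delta$-accurate, \eqref{eq:acc} allows us to apply Lemma~\ref{lem:reach} conditionally on the channel, $N$, and $a(s)$. So $\Pr(a(s+M)\notin X^*)$ is at most the right side of~\eqref{eq:union} plus~\eqref{eq:reach}. Letting $s\to\infty$ gives the same bound for $\mu_\tau(X\setminus X^*)$. As $\tau\to0$, the first term vanishes by~\eqref{eq:cond}, and the second by the choice of $\delta$.

Conversely, suppose that $\Pr\big(W_z(N,e^{H/\tau})>\delta\big)\ge\eta>0$ along a sequence $\tau\to0$, for some $z\in\Z$, $\delta>0$, and $0<H<D$. Choose $H<B<B'<D$ and $M=\lceil e^{H/\tau}\rceil$. The games of Lemma~\ref{lem:trap} belong to $\G(\Z,D)$ and do not depend on $\tau$. By stationarity, $\Pr(\mathcal E)\ge\eta$ for every $s$. Letting $s\to\infty$, the sum of $\mu_\tau(X\setminus X^*)$ over the four games is at least $(1-o(1))\eta/32$ along the sequence. So $\mu_\tau(X^*)\not\to1$ in one of them.
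\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 2]
By part 1, it remains to show that each $x\in X^*$ is stochastically stable. There is $H_0>0$ such that all entries of $P_\tau^{|\mathcal D|}$ are at least $e^{-H_0/\tau}$ for $\tau\le1$. Hence $|P_\tau^t(a,x)-\pi(x)|\le(1-e^{-H_0/\tau})^{\lfloor t/|\mathcal D|\rfloor}$. With $\epsilon=e^{-(H_0+1)/\tau}$, we obtain for every $a$
\[
R_{P_\tau}(a,x)\ge\pi(x)-\epsilon|\mathcal D|e^{H_0/\tau}\ge1/|X|-o(1).
\]
Let $M=\lfloor e^{(H_0+2)/\tau}/2\rfloor$, so that $(1-\epsilon)^M\to0$. By the hypothesis and~\eqref{eq:union}, there is $C$ such that slots $s+1,\dots,s+M$ are all $C\tau$-accurate with probability $1-o(1)$, uniformly in $s$. On this event, apply Lemma~\ref{lem:comp} with $\kappa=e^{2C}$ to the sequence $K_{s+1},\dots,K_{s+M},P_\tau,P_\tau,\dots$. Discard the terms with $t>M$ and take expectations:
\[
\epsilon\sum_{t=0}^M(1-\epsilon)^t\Pr(a(s+t)=x)\ge e^{-4C|X|}/|X|-o(1).
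\]
As $s\to\infty$, the left side has a limit that is at most $\mu_\tau(x)$. Thus $\liminf_{\tau\to0}\mu_\tau(x)>0$.
\end{IEEEproof}

\subsection{Proof for Gaussian Channels}\label{app:gauss}

\begin{lemma}\label{lem:gauss}
For every $j$ and all real $v_1,\dots,v_N$,
\begin{equation}\label{eq:sieve}
\int\Big|\sum_{n=1}^Nv_ne^{\ii n\theta}\Big|^2F_j(d\theta)\le14\,NQ(N)\sum_{n=1}^Nv_n^2.
\end{equation}
For every $z\in\Z_{\exp}$ there is $c_z>0$ such that, for all $N$ and all $0<x\le1$,
\begin{equation}\label{eq:tail}
\Pr(|\bar z_1|>x)\le2\exp\big(-c_zx^2/Q(N)\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For~\eqref{eq:sieve} we follow~\cite{gal67}. Let $V(\theta)=\sum_nv_ne^{\ii n\theta}$, and cut the circle into $N$ equal arcs. On each arc $I$,
\[
\max_I|V|^2\le\frac N{2\pi}\int_I|V|^2d\theta+2\int_I|V||V'|\,d\theta.
\]
By Parseval's identity and the Cauchy--Schwarz inequality, the sum of these maxima is at most $(1+4\pi)N\sum_nv_n^2$. Each arc has mass at most $Q(N)$, and $1+4\pi<14$.

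The variance of a sum of $d$ variables is at most $d$ times the sum of their variances. So by~\eqref{eq:sieve}, the covariance matrix of $(\omega_1,\dots,\omega_N)$ is at most $p$ times the identity, where $p=14dNQ(N)$. We use the following case of~\cite[Theorem~1(i)]{cdp15}. If centered jointly Gaussian vectors $\omega_1,\dots,\omega_N$ each have identity covariance, and their joint covariance is at most $p$ times the identity, then
\[
\E\prod_nf_n(\omega_n)\le\prod_n\big(\E f_n(\omega_n)^p\big)^{1/p}
\]
for all measurable $f_n\ge0$. Take $f_n=e^{\lambda z/p}$ with $\lambda>0$, and let $\Lambda(\lambda)=\log\E e^{\lambda z(\omega_1)}$. Markov's inequality gives
\[
\Pr(\bar z_1>x)\le\exp\Big(-\frac{\lambda x-\Lambda(\lambda)}{14dQ(N)}\Big).
\]
Since $z\in\Z_{\exp}$ is centered, there is $C$ with $\Lambda(\lambda)\le C\lambda^2$ for $|\lambda|\le1/(2C)$. Choose $\lambda=x/(2C)$, and repeat the argument for $-z$. This gives~\eqref{eq:tail} with $c_z=1/(56dC)$.
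\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gauss}, part 1]
By~\eqref{eq:tail} and a union bound,
\[
\Pr\big(W_z(N,e^{H/\tau})>x\big)\le2\exp\big(H/\tau-c_zx^2/Q(N)\big).
\]
Under~\eqref{eq:gauss}, this tends to $0$ for each fixed $x\in(0,1]$. If $Q(N)=O(\tau^3)$, it tends to $0$ for $x=C\tau$ with $C$ large. Both claims now follow from Theorem~\ref{thm:main}.
\end{IEEEproof}

The converse uses two classical facts. If two centered Gaussian vectors have the same variances and the first has entrywise smaller covariances, then the maximum of the first is stochastically larger (Slepian~\cite{slepian}). An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$~\cite[Theorem~5.6]{blm}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gauss}, part 2]
Suppose that $Q:=Q(N(\tau))\ge c\tau$ along a sequence $\tau\to0$, where $c>0$. All limits below are along this sequence. Passing to a subsequence, the maximum in~\eqref{eq:Q} is always attained by the same coordinate. Denote this coordinate by $g_n$, its covariance function by $r$, and its spectrum by $F$. Fix any $H>0$ and put $A=\sqrt{cH/2}$. Let $\chi(x)=\Pr(|x+\xi|\le1)$ for a standard normal $\xi$. This function is even and strictly decreasing in $|x|$. Define
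\[
z(\omega_n)=\chi(0)-\ind\{|g_n|\le1\},\qquad\delta=\frac{\chi(0)-\chi(A/22)}{3\cdot154^2}.
\]
Then $z$ is centered and $|z|\le1$. We will show that
\begin{equation}\label{eq:goal}
\liminf\Pr\big(W_z(N,e^{H/\tau})>\delta\big)\ge\delta.
\end{equation}

\emph{Step 1: separating the heaviest band.}
Let $\theta_0$ be the center of an arc attaining $Q$. On this arc, $\big|\frac1N\sum_{n=1}^Ne^{\ii n(\theta-\theta_0)}\big|\ge2/\pi$. For the weights $w_n=\cos n\theta_0$ and for the weights $w_n=\sin n\theta_0$, consider
\[
k(\theta)=\Big|\frac1N\sum_{n=1}^Nw_ne^{\ii n\theta}\Big|^2 .
\]
On the arc, the two values of $\sqrt k$ add up to at least $2/\pi$. By convexity, the two values of $k^2$ add up to at least $2/\pi^4$. We can therefore fix a choice of weights with $\int k^2dF\ge Q/\pi^4\ge Q/100$.

The function $k$ is even and takes values in $[0,1]$. Let $\rho=c\tau/Q\le1$. Since~\eqref{eq:goal} depends only on the law of $g$, we may write $g=g'+g''$, where $g'$ and $g''$ are independent stationary centered Gaussian processes with spectral measures $\rho k\,dF$ and $(1-\rho k)\,dF$. By~\eqref{eq:sieve}, $\Var g'_n\le14c\tau$, and the covariance matrix of $N$ consecutive values of $g'$ has norm at most $14Nc\tau$. The covariance function of $g'$ is
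\begin{equation}\label{eq:rprime}
r'(n)=\frac\rho{N^2}\sum_{u,v=1}^Nw_uw_v\,r(n+u-v).
\end{equation}

\emph{Step 2: $g'$ is large in some phase.}
Let $m=\lfloor e^{H/(2\tau)}\rfloor$, and consider the phases numbered $m,2m,\dots,m^2$. For $1\le l\le m$, put
\[
Y_l=\frac1N\sum_{n=1}^Nw_n\,g'_{(lm-1)N+n}.
\]
Each $Y_l$ has variance $\sigma^2=\rho\int k^2dF\ge c\tau/100$. For instants in two different phases of this list, every argument of $r$ in~\eqref{eq:rprime} has absolute value at least $mN-2(N-1)\ge m$, once $m\ge2$. So the covariance of two different $Y_l$ is at most $\sup_{n\ge m}|r(n)|=o(1/\log m)=o(\tau)$, which is eventually less than $\sigma^2/2$. By Slepian's inequality, $\max_lY_l$ stochastically dominates $\sigma(\xi_0+\max_{1\le l\le m}\xi_l)/\sqrt2$, where the $\xi_l$ are independent standard normals. The ratio of this variable to $\sigma\sqrt{\log m}$ tends to $1$ in probability, and $\liminf\sigma\sqrt{\log m}\ge A/10$. Hence $\max_lY_l\ge A/11$ with probability tending to $1$.

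\emph{Step 3: $g'$ is large at a fixed fraction of the instants of that phase.}
The root mean square of $g'$ over one phase is a $\sqrt{14c\tau}$-Lipschitz function of a standard Gaussian vector. Its mean is at most $\sqrt{14c\tau}$, which is eventually less than $A$. It therefore exceeds $7A$ with probability at most $\exp(-36A^2/(28c\tau))\le m^{-9/7}$. With probability tending to $1$, it is at most $7A$ in all $m$ phases. Since $|w_n|\le1$, Step 2 then gives a phase, determined by $g'$ alone, in which $|g'_n|$ has mean at least $A/11$ and root mean square at most $7A$. Let $\zeta$ be the fraction of its instants with $|g'_n|>A/22$. The Cauchy--Schwarz inequality gives $A/11\le A/22+7A\sqrt\zeta$, so $\zeta\ge154^{-2}$.

\emph{Step 4: adding $g''$.}
Condition on a realization of $g'$ that has such a phase. Each $g''_n$ is still centered normal, with variance in $[1-14c\tau,1]$, so its law is within $o(1)$ of the standard normal law in total variation. The conditional expectation of $z(\omega_n)$ is thus $\chi(0)-\chi(g'_n)+o(1)$, uniformly in $n$ and $g'$. As $\chi(0)-\chi(g'_n)\ge0$ for every $n$, the mean of $z$ over the chosen phase has conditional expectation at least $3\delta-o(1)$, which is eventually at least $2\delta$. This mean is at most $1$, so it exceeds $\delta$ with conditional probability at least $\delta$. This proves~\eqref{eq:goal}.

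Since $H>0$ was arbitrary, Theorem~\ref{thm:main} shows that $N(\tau)$ is not sufficient for $\G(\Z_b,D)$ for any $D>0$. If $\limsup Q/\tau=\infty$, we may take $c=2/H$ for any $H>0$. Then $A=1$ and $\delta$ is an absolute constant. In the proof of Theorem~\ref{thm:main}, choose $B=2H$ and $B'=3H$. For small $H$, all utility samples of the four games lie in $[-1/2,1/2]$. Adding $1/2$ to all utilities does not change BLLA.
\end{IEEEproof}

\subsection{Proof for Ergodic Channels}\label{app:erg}
Call $\lfloor\log_2N\rfloor$ the \emph{scale} of $N$. The first lemma shows that a given ergodic channel can be harmful only at a limited number of scales. It adapts the telescoping idea of~\cite{drucker,qv19}, with a convex function of linear growth so that a first moment is enough.

\begin{lemma}\label{lem:scales}
Let the channel be stationary and ergodic, and let $z\in\Z_1$, $H>0$, and $0<\delta\le1$. There are sets $S_\tau$ of scales with $|S_\tau|=O(\tau^{-2}e^{H/\tau})$ such that, as $\tau\to0$,
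\[
\sup\big\{\Pr\big(W_z(N,e^{H/\tau})>\delta\big):\ N\ge1,\ \lfloor\log_2N\rfloor\notin S_\tau\big\}\to0.
\]
\end{lemma}
\begin{IEEEproof}
Let $M=\lfloor e^{H/\tau}\rfloor$, $A_n=\frac1n\sum_{u=1}^nz(\omega_u)$, $\Psi(x)=\sqrt{1+x^2}$, and $\psi(n)=\E\Psi(A_n)$. By convexity and stationarity, $0<\psi(n)\le\psi(1)<\infty$. Cutting $n'\ge n$ instants into blocks of length $n$ and a remainder gives, in the same way,
\begin{equation}\label{eq:subadd}
\psi(n')\le\psi(n)+\frac n{n'}\psi(1).
\end{equation}

The function $b(x,y)=\Psi(x)-\Psi(y)-\Psi'(y)(x-y)$ is nonnegative and increases as $x$ moves away from $y$. Since $\Psi''\ge1/3$ on $[-1,1]$, we have $b(x,y)\ge\delta^2/24$ whenever $|y|\le\delta/2$ and $|x|>\delta$. The average of $\bar z_1,\dots,\bar z_M$ is $A_{MN}$, so the linear terms cancel in $\sum_{k\le M}b(\bar z_k,A_{MN})$. This sum therefore has expectation $M(\psi(N)-\psi(MN))$. By Markov's inequality,
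\begin{equation}\label{eq:jensen}
\Pr(W_z(N,M)>\delta)\le\Pr(|A_{MN}|>\delta/2)+\frac{24M}{\delta^2}\big(\psi(N)-\psi(MN)\big).
\end{equation}
By the ergodic theorem, the first term tends to $0$ as $M\to\infty$, uniformly in $N$. Put $\epsilon=\tau/M$, and call $N$ exceptional if $\psi(N)-\psi(MN)>\epsilon$. For all other $N$, the second term of~\eqref{eq:jensen} is at most $24\tau/\delta^2$. Let $S_\tau$ be the set of scales of exceptional numbers. It remains to count them.

Put $L=2\psi(1)/\epsilon$. Let $N_1$ be the least exceptional number, and $N_{i+1}$ the least exceptional number that is at least $LMN_i$, as long as these exist. By~\eqref{eq:subadd},
\[
\psi(N_{i+1})\le\psi(MN_i)+\epsilon/2<\psi(N_i)-\epsilon/2.
\]
So the sequence has at most $L+1$ terms. Every exceptional number lies in one of the intervals $[N_i,LMN_i)$, and each interval contains numbers of at most $\log_2(LM)+2$ scales. Hence $|S_\tau|\le(L+1)(\log_2(LM)+2)=O(M/\tau^2)$.
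\end{IEEEproof}

The second lemma builds a channel with outages at prescribed scales.

\begin{lemma}\label{lem:outage}
Let $\epsilon_0,\epsilon_1,\ldots\ge0$ have sum at most $1$. There are a $\{0,1\}$-valued stationary ergodic channel and a function $z\in\Z_b$ with the following property. If $\epsilon_s>0$, then among any $M$ given consecutive phases whose lengths all have scale $s$, one has a mean of $z$ at most $-1/2$, with probability at least $1-12/(M\epsilon_s)$.
\end{lemma}
\begin{IEEEproof}
Let $L_s=2^{s+2}$. Take the stationary renewal process whose gaps equal $L_s$ with probability $\epsilon_s/L_s$ for each $s$, and equal $1$ with the remaining probability. The mean gap is at most $2$. Let $\omega_n=1$ at renewal instants and $\omega_n=0$ otherwise. This process is ergodic, because it is a function of the time since the last renewal, which is a stationary irreducible Markov chain. Let $z(\omega)=\omega-\Pr(\omega_1=1)$. Since $\Pr(\omega_1=1)$ is the reciprocal of the mean gap, $z(0)\le-1/2$.

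By stationarity, assume that the first phase starts at instant $1$. Let $T$ be the first instant at which $L_s-1$ consecutive zeros have been observed. Either the first $L_s-1$ states are zero, or a renewal occurs before instant $L_s$. After this renewal, by Wald's identity, the gaps up to and including the first gap of length $L_s$ have expected total length at most $2L_s/\epsilon_s$. Hence $\E T\le3L_s/\epsilon_s$.

The $M$ phases cover at least $M2^s$ instants. By Markov's inequality, they contain a run of $L_s-1$ zeros with probability at least $1-12/(M\epsilon_s)$. Each phase is shorter than $L_s/2$, so the run contains a whole phase. The mean of $z$ in that phase is $z(0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:erg}]
Clearly 1) implies 2).

Assume 3), and fix an ergodic channel, $z\in\Z_1$, $0<\delta\le1$, and $0<H<H'<D$. The sets of Lemma~\ref{lem:scales} satisfy $|S_\tau|\le e^{H'/\tau}$ for small $\tau$, so $\Pr(J(\tau)\in S_\tau)\to0$. Since $N(\tau)$ is independent of the channel, that lemma gives~\eqref{eq:cond}. Theorem~\ref{thm:main} then gives 1).

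Assume that 3) fails. There are $0<H<D$, $\eta>0$, temperatures $\tau_j\le2^{-j}$ for $j\ge1$, and sets $S_j$, such that $|S_j|\le e^{H/\tau_j}$ and $\Pr(J(\tau_j)\in S_j)\ge\eta$. Apply Lemma~\ref{lem:outage} with
\[
\epsilon_s=\sum_{j\ge1}\frac{\tau_j}{|S_j|}\ind\{s\in S_j\}.
\]
These weights have sum at most $1$, and $\epsilon_s\ge\tau_je^{-H/\tau_j}$ for $s\in S_j$. Take $H<H'<D$ and $M_j=\lfloor e^{H'/\tau_j}\rfloor$. Then $M_j\min_{s\in S_j}\epsilon_s\to\infty$, and so
\[
\Pr\big(W_z(N(\tau_j),e^{H'/\tau_j})\ge1/2\big)\ge(1-o(1))\eta.
\]
By Theorem~\ref{thm:main}, 2) fails.
\end{IEEEproof}

\subsection{Proof of Convergence of BLLA with Decreasing $\tau(t)$}\label{app:dec}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dec}, part 1]
Assume~\eqref{eq:conddec}, and take a game in $\G(\Z,D)$ with $X^*\ne X$. Choose $\alpha$ with $\dep(\phi)/D<\alpha<1$, fix $\delta>0$, and let $M=\lfloor t^\alpha\rfloor$. With probability tending to $1$, the slots $s=t-M+1,\dots,t$ are all $\delta$-accurate. For large $t$, these slots satisfy $0\le1/\tau(t)-1/\tau(s)\le1/D$. Since $|(\log f)'|\le1$, their matrices then lie in $\mathcal P_\kappa(P_{\tau(t)})$ with
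\[
\kappa=e^{(\max\phi-\min\phi)/D}\,(1+t)^{2\delta/D}.
\]
Lemma~\ref{lem:reach}, applied conditionally on the channel and on $a(t-M)$, gives
\[
\Pr(a(t)\notin X^*)\le o(1)+O\Big(t^{(4|X|+2)\delta/D}\big(t^{\dep(\phi)/D-\alpha}+t^{-\gamma/D}\log t\big)\Big).
\]
This tends to $0$ if $\delta$ is small enough.

Conversely, suppose that for some $z\in\Z$ and $\alpha\in(0,1)$, the maximum in~\eqref{eq:conddec} exceeds some $\delta>0$ with probability at least $\eta>0$ for infinitely many $t$. Choose $\alpha D<B<B'<D$, and apply Lemma~\ref{lem:trap} to the $M=\lceil t^\alpha\rceil$ slots ending at $t$. We have $Me^{-B/\tau(t-M+1)}=O(t^{\alpha-B/D})\to0$. So in one of the four games, $\Pr(a(t+1)\notin X^*)$ does not tend to $0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dec}, part 2]
Let $z\in\Z_{\exp}$ and $0<\delta\le1$. By~\eqref{eq:tail}, $\Pr(e_z(t)>\delta)\le4\exp(-c_z\delta^2/Q(N(t)))\le4t^{-2}$ for large $t$. By the Borel--Cantelli lemma, $e_z(t)\to0$ almost surely, which implies~\eqref{eq:conddec}.
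\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dec}, part 3]
Suppose that $N(t+k)\ge2N(t)$ for all $t$. Then $N(t)\to\infty$ and $\sum_{s\le t}N(s)\le2kN(t)$, so slot $t$ ends by instant $4kN(t)$. Therefore
\[
e_z(t)\le\frac2{N(t)}\max_{n\le4kN(t)}\Big|\sum_{u=1}^nz(\omega_u)\Big|.
\]
On an ergodic channel, Birkhoff's theorem shows that the right side tends to $0$ almost surely for every $z\in\Z_1$. So~\eqref{eq:conddec} holds.

Suppose that no such $k$ exists. For every $k$ there is then a $t$ with $N(t+k)<2N(t)$, and the nondecreasing numbers $N(t),\dots,N(t+k)$ have at most two scales. Hence there are arbitrarily long runs of consecutive slots of a single scale. For each $j\ge1$, choose such a run of at least $16^j$ slots. Let $s_j$ be its scale and $t_j\ge16^j$ its last slot. Apply Lemma~\ref{lem:outage} with $\epsilon_s=\sum_{j\ge1}2^{-j}\ind\{s=s_j\}$. With probability at least $1-12\cdot2^{-j}$, one of the last $4^j$ slots of the $j$th run has $e_z\ge1/2$. Since $4^j\le t_j^{1/2}$, condition~\eqref{eq:conddec} fails on this channel for $\alpha=1/2$. By part 1, BLLA does not converge on $\G(\Z_b,D)$, which is contained in $\G(\Z_1,D)$.
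\end{IEEEproof}

\end{document}
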